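# On the Capacity of Indexed Constrained Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For regular constraints, Shannon showed how to calculate the combinatorial capacity and how to construct an input process that attains it. In this work, both tasks are shown to be impossible in general for constraints given by indexed grammars, and already for the subclass of ET0L languages. For computable positive symbol weights, the possible capacities are determined exactly. Between zero and the unconstrained capacity, they are the upper limits of computable sequences of rationals. They are the suprema of such sequences for constraints closed under concatenation, and the infima for irreducible constraints closed under taking substrings. No algorithm distinguishes capacity zero from almost unconstrained capacity. Finally, a constraint is constructed that has almost the unconstrained capacity and a maxentropic input process, although every computable input process that appends strings from a finite set has entropy rate zero.

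## I. Introduction

Genetic sequence modelling is one reason to study constraints that no finite automaton can check [3]. Context-free grammars describe nested base pairs, but not repeats or crossing dependencies, for which indexed grammars have been proposed [4]. Indexed grammars resemble context-free grammars in that membership, emptiness and finiteness are decidable [5], [6]. One may therefore hope that Shannon's theory of the noiseless channel [2] extends to them.

Böcherer, Mathar, da Rocha and Pimentel [1] provide a framework for such an extension. For arbitrary constraints and real weights, they identify the capacity with the abscissa of convergence of a generating function, and they show that it bounds the entropy rate. This gives a method in two steps: calculate the abscissa, then exhibit a process that reaches it. In [7], they pose explicit constructions for non-regular constraints as a challenge. The first step can be carried out for unambiguous context-free grammars [8], and positivity of the capacity is decidable for all context-free grammars [9]. Adams, Freden and Mishna [10] calculate generating functions for some indexed grammars.

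The negative results known to us concern formalisms that can check the computations of a Turing machine. Kaminger [11] showed that the capacity of context-sensitive languages is not computable. The infima of computable sequences were identified as the entropies of shifts with decidable language by Hertling and Spandl [12], and as those of two-dimensional shifts of finite type by Hochman and Meyerovitch [13]. An indexed grammar cannot check computations in this way, since its emptiness problem is decidable.

We show that both steps of the method nevertheless fail for indexed constraints. For any finite alphabet with at least two symbols and positive symbol weights, we prove the following.

1. If the weights are computable, indexed constraints have exactly the same capacities as arbitrary decidable constraints. We determine these numbers in general, under closure by concatenation, and under closure by substrings (Theorem 1).
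2. Capacity zero cannot be distinguished algorithmically from almost unconstrained capacity, even for constraints closed under taking substrings (Theorem 2).
3. In [1], an input *source* may rewind the tape and an input *process* may not. We give a constraint of almost unconstrained capacity for which a computable source and a non-computable process both attain capacity. Every computable process that appends strings of bounded length has rate zero (Theorem 3).

Our grammars accept incorrect computations, but pad them with so many useless symbols that they do not affect the capacity. Two ingredients are borrowed. Converting a frequency into an entropy by inserting free symbols is done in [13]. Comparing unary numbers through exponential weights goes back to Freivalds [14], and it was used by Condon and Lipton [15] for probabilistic automata. An additive version appears in [16]. Closure under substrings adds a difficulty: an infinite computation must be checked at finite total cost, so late tests must be almost free. The main new step, Lemma 5, keeps the simulation correct under these conditions.

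Section II introduces the constraints. Section III relates their capacity to the cost of running an automaton, and Section IV simulates counter machines by such automata. Section V determines the capacities, and Section VI treats input processes.

## II. Indexed Constrained Systems

Fix a finite alphabet $\Sigma$ containing $\mathtt0$ and $\mathtt1$. Fix weights $w\colon\Sigma\to\mathbb R_{>0}$, extended additively to words, and put $w_0=w(\mathtt0)$. We write $\operatorname{Fact}K$ for the set of substrings of words in $K$, including the empty word.

**Definition 1.** A *constraint* is a set $\mathcal A\subseteq\Sigma^*$. A nonempty constraint is a *shift constraint* if $\mathcal A=\operatorname{Fact}\mathcal A$ and each of its words can be extended on both sides within $\mathcal A$. It is *irreducible* if for all $v,v'\in\mathcal A$, some word $vv''v'$ belongs to $\mathcal A$.

### A. Generating Functions

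The generating function and the capacity of $\mathcal A$ are
$$
G_{\mathcal A}(s)=\sum_{v\in\mathcal A}e^{-sw(v)},\qquad 
\mathsf C(\mathcal A)=\inf\{s>0: G_{\mathcal A}(s)<\infty\}.
$$
For infinite $\mathcal A$, this is the combinatorial capacity [1, Theorem 1]. The unconstrained capacity is $\mathsf C_\Sigma=\mathsf C(\Sigma^*)$.

Generating functions are subadditive under union and submultiplicative under concatenation. Hence, if $K$ is nonempty and $G_K(s)<1$, then
$$
G_{K^*}(s)\le\frac1{1-G_K(s)},\qquad
G_{\operatorname{Fact}(K^*)}(s)\le\frac{G_{\operatorname{Fact}K}(s)^2}{1-G_K(s)}.\tag{1}
$$

Let $\mathcal A_n=\mathcal A\cap\Sigma^n$ for $n\ge1$. Let $s_n\ge0$ solve $G_{\mathcal A_n}(s)=1$, with $s_n=0$ if $\mathcal A_n$ is empty. A *composition class* of $\mathcal A$ consists of its words with a given number of occurrences of each symbol. When all words of a set $S$ have the same weight, we denote this weight by $w_S$.

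**Lemma 1.** The following holds.

(i) $\mathsf C(\mathcal A)=\limsup s_n$.

(ii) If $\mathcal A$ is closed under concatenation, then $\mathsf C(\mathcal A)=\sup s_n$. If $\mathcal A=\operatorname{Fact}\mathcal A$, then $\mathsf C(\mathcal A)=\inf s_n$.

(iii) Each nonempty $\mathcal A_n$ contains a composition class $S$ with $\ln|S|/w_S\ge s_n-O(\ln(n+1)/n)$.

*Proof.* For $s>\limsup s_n$, the numbers $G_{\mathcal A_n}(s)$ decay geometrically. For $0<s<\limsup s_n$, infinitely many of them are at least 1. This proves (i).

Closure under concatenation gives $s_{nm}\ge s_n$. Closure under substrings gives $\mathcal A\subseteq\mathcal A_n^*F$, where $F$ is the set of words shorter than $n$, and so $\mathsf C(\mathcal A)\le s_n$. With (i), this proves (ii).

There are at most $(n+1)^{|\Sigma|}$ composition classes in $\mathcal A_n$. One of them therefore satisfies $|S|e^{-s_nw_S}\ge(n+1)^{-|\Sigma|}$, which proves (iii). ∎

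A *seed set* is a set of at least two words of equal length and equal weight. Apply Lemma 1(iii) to $\Sigma^*$ and append $\mathtt0$ to each word. This gives seed sets $S$, with all words ending in $\mathtt0$, for which $\ln|S|/w_S$ is arbitrarily close to $\mathsf C_\Sigma$.

### B. Grammars

In an indexed grammar, each nonterminal carries a stack, which is copied to the nonterminals that it produces [5]. All our constructions lie in the following smaller class.

An *ET0L system* has a finite alphabet containing $\Sigma$, a start symbol, and finitely many tables. A table assigns a finite nonempty set of words to each symbol. A derivation step selects one table and rewrites all symbols, choosing a replacement separately for each occurrence. The language consists of the derivable words over $\Sigma$.

We use the following known facts. ET0L languages are effectively closed under Kleene star and rational transductions, in particular under $\operatorname{Fact}$ and deletion of finitely many words [17]. They are effectively indexed [18], and indexed languages are decidable [5].

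Given a seed set $S$, a *pattern* is a word over $\Sigma\cup\{\diamond\}$. Its *instances* are obtained by replacing each $\diamond$ separately by a word of $S$.

**Definition 2.** A *block program* has a finite directed graph with an initial vertex and some final vertices. It also has finitely many variables, with patterns as initial values. Each edge simultaneously replaces every variable by a fixed concatenation of variables and symbols of $\Sigma$. The output is a fixed concatenation of variables. The language consists of all instances of the outputs after paths from the initial vertex to a final vertex.

**Lemma 2.** The language of a block program is effectively ET0L.

*Proof.* Delete unreachable vertices. Introduce a symbol $(X,q)$ for each variable $X$ and vertex $q$, and use the following tables.

- One table rewrites the start symbol into the output expression, tagged with any final vertex.
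- The table of an edge from $q$ to $q'$ rewrites $(X,q')$ into the expression assigned to $X$, tagged with $q$.
- One table rewrites $(X,q_0)$, where $q_0$ is the initial vertex, into any instance of the initial value of $X$.

Every table fixes $\Sigma$ and sends all remaining symbols to a dead symbol. Successful derivations follow paths backwards and produce exactly the instances of their outputs. ∎

## III. The Relation Between Cost and Combinatorial Capacity

### A. Nested Patterns

Consider a finite directed graph with an initial vertex, in which every vertex has an outgoing edge. A *run* is a path from the initial vertex. Fix a seed set $S$ and an integer $D\ge3$. Suppose that patterns are attached to the finite runs $\rho$ by
$$
M_\varnothing=\diamond^D,\qquad M_{\rho a}=M_\rho\,Z_{\rho a}\,M_\rho^{D-1},\qquad Z_{\rho a}\in\mathtt1^*\mathtt0^*,\tag{2}
$$
where $\rho a$ is $\rho$ followed by the edge $a$.

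The pattern $M_\rho$ contains $N_\rho=D^{|\rho|+1}$ symbols $\diamond$. Its instances form a set $I_\rho$ of $|S|^{N_\rho}$ words, all of the same length and the same weight $w_\rho$. The rate
$$
R(\rho)=\frac{N_\rho\ln|S|}{w_\rho}
$$
does not increase when $\rho$ is extended. For an infinite run, let $R$ denote the limit along its prefixes. Put
$$
\mathcal A=\operatorname{Fact}\bigcup_\rho I_\rho,\qquad 
\mathcal B_\rho=\operatorname{Fact}\big((I_\rho\mathtt1^*\mathtt0^*)^*\big).\tag{3}
$$

**Lemma 3.** The following holds.

(i) If $\rho'$ extends $\rho$, then $I_{\rho'}\subseteq\mathcal B_\rho$. For every $n$, we have $\mathcal A\subseteq\bigcup_{|\rho|=n}\mathcal B_\rho$.

(ii) For every $\delta>0$, all sufficiently long finite runs satisfy $\mathsf C(\mathcal B_\rho)\le R(\rho)+\delta$.

(iii) $\mathcal A$ is a shift constraint, and its capacity is the maximum of $R$ over the infinite runs.

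*Proof.* By induction, $M_{\rho'}$ consists of copies of $M_\rho$ separated by words of $\mathtt1^*\mathtt0^*$, and it begins and ends with such a copy. Since every run can be extended, (i) follows.

For (ii), let $K=I_\rho\mathtt1^*\mathtt0^*$ and $s=R(\rho)+\delta$. The set $\operatorname{Fact}K$ has capacity zero, and
$$
G_K(s)\le\frac{e^{-\delta w_\rho}}{(1-e^{-\delta w(\mathtt1)})(1-e^{-\delta w_0})}.
$$
This is less than 1 for all long runs, because $w_\rho\ge N_\rho w_S$. Now apply (1).

For (iii), the second copy of $M_\rho$ in (2) has symbols on both sides, so $\mathcal A$ is a shift constraint. Let $R_*=\lim_n\max_{|\rho|=n}R(\rho)$. Statements (i) and (ii) give $\mathsf C(\mathcal A)\le R_*$.

The finite runs with $R(\rho)\ge R_*$ form an infinite, finitely branching tree. By König's lemma, this tree contains an infinite run, whose rate is $R_*$. The prefixes $\rho$ of this run have disjoint sets $I_\rho$, and each satisfies $G_{I_\rho}(R_*)\ge1$. Hence $\mathsf C(\mathcal A)\ge R_*$. ∎

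### B. Cost Automata

**Definition 3.** A *cost automaton* has a finite directed graph with an initial vertex, and a finite vector $z$ of registers with nonnegative rational initial values. Each edge $a$ carries a matrix $B_a$ and a row vector $b_a$, both nonnegative and rational. Traversing $a$ costs $b_az$ and then replaces $z$ by $B_az$. The cost of a run is the sum of the costs of its steps. The *value* $V\in[0,\infty]$ is the infimum of the costs of the infinite runs.

The registers never restrict which edges may be taken. For a fixed seed set, define
$$
\Phi(V)=\frac{\ln|S|}{w_S+w_0V},\qquad\Phi(\infty)=0.
$$

**Lemma 4.** From a cost automaton one can construct a block program on the same graph whose outputs have the form (2) and satisfy $R(\rho)=\Phi(\operatorname{cost}\rho)$. One can also construct an ET0L shift constraint of capacity $\Phi(V)$.

*Proof.* Let $D\ge3$ be any common denominator of the data of the automaton. Use an output variable $M$ with initial value $\diamond^D$. For each register $z_i$, use a variable $X_i$ with initial value $\mathtt0^{Dz_i}$. The edge $a$ performs
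$$
X_i\leftarrow\prod_jX_j^{D(B_a)_{ij}},\qquad 
M\leftarrow M\Big(\prod_jX_j^{D(b_a)_j}\Big)M^{D-1}.\tag{4}
$$
By induction, after a run $\rho$ the variable $X_i$ consists of $N_\rho z_i$ zeros, and $M$ contains $N_\rho\operatorname{cost}\rho$ zeros. This proves the first statement.

For the second, first give each vertex without outgoing edges a loop of cost 1, using a constant register. This does not change the infinite runs of finite cost. Make all vertices final and apply Lemmas 2 and 3. ∎

> **Example 1.** Take binary symbols of weight 1 and $S=\{\mathtt0,\mathtt1\}$. Consider one register with initial value 1, and one loop that costs $z/2$ and halves $z$. The value is 1. For $D=4$, the first patterns are $\diamond^4$ and $\diamond^4\mathtt0^8\diamond^{12}$, and the capacity is $\frac12\ln2$.

## IV. Simulation of Counter Machines

**Definition 4.** A *counter machine* has finitely many states, one of them initial, counters $c_1,\dots,c_d$, and a variable $f$ with initial value 1. Each of its finitely many moves leads from a state to a state and performs one of the operations
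$$
c_i\leftarrow c_i+1,\quad c_i\leftarrow c_i-1,\quad c_i\leftarrow-c_i,\quad f\leftarrow1,\quad f\leftarrow f/2,\quad\text{pay }f.
$$
A path of moves is a *computation from* $c\in\mathbb Z_{\ge0}^d$ if the counters, started at $c$, never become negative. It is *proper* if it starts in the initial state with $c=0$. The *fee* of a path from the initial state is the sum of its payments.

The third operation is a test for zero. These are therefore Minsky's machines [19], with nondeterminism allowed. They can execute any algorithm, and they can pay any nonnegative dyadic rational that they have computed.

In the following simulation, a run announces the counter values and is penalized for inconsistent announcements. The penalty scale is halved in each round, so that a correct infinite run has finite cost. A run of finite cost can then afford a total error that grows linearly with time. To make such errors harmless, the unit in which the counters are announced doubles in each round.

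**Lemma 5.** From a counter machine and rationals $0<\epsilon\le1\le\Lambda$, one can construct a cost automaton whose runs are divided into rounds. Each round names a move, and these moves form a path from the initial state, called the *trace*. Every infinite run of finite cost has infinitely many rounds. For runs that consist of $k\le\infty$ complete rounds, the following holds.

(i) The cost is at least the fee of the trace plus $\epsilon(1-2^{-k})$. Every proper computation is the trace of a run for which equality holds.

(ii) If the cost is at most $\Lambda$, the trace is a proper computation. Only finitely many such runs have a given finite trace.

(iii) If $k=\infty$ and the cost is finite, some tail of the trace is a computation from some counter values.

*Proof.* We use vectors with coordinates $0,\dots,d$ and the $\ell^1$ norm. For a move $t$, let $U_t$ be the integer matrix that maps $(1,c)$ to $(1,c')$, where $c'$ results from applying $t$ to $c$. A product of $m$ such matrices, or of their inverses, has operator norm at most $m+1$.

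Choose an integer $L_0\ge\log_4(\Lambda/\epsilon)$, and put
$$
u=9L_0+13,\qquad x^{(0)}=(u,0,\dots,0).
$$
Round $k$ will name a move $t_k$ and announce a vector $x^{(k)}\in\mathbb Z_{\ge0}^{d+1}$ with $x^{(k)}_0\ge1$. Define errors and penalties by $p_0=\epsilon$ and
$$
e^{(k)}=x^{(k)}-2U_{t_k}x^{(k-1)},\qquad 
p_k=\frac{p_{k-1}}2\prod_{i=0}^d\frac{8^{e^{(k)}_i}+8^{-e^{(k)}_i}}2.\tag{5}
$$
We first construct an automaton in which round $k$ costs exactly $p_k$ plus the payment of $t_k$.

*Construction.* Let $\sigma$ range over the row vectors in $\{-1,1\}^{d+1}$. Let $J$ be the finite set consisting of the zero vector and all vectors $-2\sigma U_t$. The registers are $P_\nu$ and $Q_{\sigma,\nu}$ for $\nu\in J$, together with $f$ and a constant 1. After round $k$, we will have
$$
P_\nu=p_k\,8^{\nu x^{(k)}}.\tag{6}
$$
Initialize the $P_\nu$ by (6) with $k=0$, and the $Q_{\sigma,\nu}$ with zero. Write $Q^+=Q_{(1,\dots,1),0}$. The vertices record the machine state and the stage of the round. A round has three stages, and registers that are not mentioned keep their values.

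1. The opening step selects a move $t$ that leaves the current machine state. It sets $Q_{\sigma,\nu}\leftarrow2^{-d-2}P_{-2\sigma U_t}$ for all $\sigma,\nu$, and it performs any operation of $t$ on $f$. Its cost is the new value of $Q^+$ plus the payment of $t$.
2. One or more counting steps follow. Each selects a coordinate $i$ and multiplies every $Q_{\sigma,\nu}$ by $8^{\sigma_i+\nu_i}$. Its cost is seven times the old value of $Q^+$, which is the increase of $Q^+$. The first counting step must select $i=0$.
3. The closing step sets $P_\nu\leftarrow\sum_\sigma Q_{\sigma,\nu}$ for all $\nu$. Its cost is the sum of the $Q_{\sigma,0}$ other than $Q^+$.

All updates and costs are linear with nonnegative rational coefficients. Let $x^{(k)}_i$ be the number of counting steps in round $k$ that select $i$. Before the closing step,
$$
Q_{\sigma,\nu}=2^{-d-2}\,p_{k-1}\,8^{\sigma e^{(k)}}\,8^{\nu x^{(k)}}.
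$$
Summing over $\sigma$ and expanding the product in (5) proves (6). Apart from the payment, the round costs $\sum_\sigma Q_{\sigma,0}=p_k$. A round that never closes has infinite cost, because $Q^+$ is positive and is multiplied by 8 in each counting step.

*Proof of (i).* By (5), $p_k\ge\epsilon2^{-k}$. Given a proper computation with counter values $c^{(k)}$, announce $x^{(k)}=2^ku\,(1,c^{(k)})$. Then all errors vanish and equality holds.

*Bound on the errors.* Consider a run of finite cost, and put $E_k=\sum_{j\le k}\|e^{(j)}\|$. Every integer $m$ satisfies $(8^m+8^{-m})/2\ge4^{|m|}$. Thus $p_k\ge\epsilon2^{-k}4^{E_k}$, and so
$$
E_k\le k/2+L\tag{7}
$$
for a constant $L\ge0$. If the cost is at most $\Lambda$, we can take $L=L_0$.

Let $T_k=U_{t_k}\cdots U_{t_1}$, with $T_0$ the identity. From (5),
$$
2^{-k}x^{(k)}=T_k\Big(x^{(0)}+\sum_{j\le k}2^{-j}T_j^{-1}e^{(j)}\Big).
$$
Let $x^*$ be the vector in parentheses with the sum extended over all rounds. This sum converges by (7), and for $k\ge0$,
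$$
\|2^{-k}x^{(k)}-T_kx^*\|\le\eta_k:=\sum_{j>k}2^{-j}(j+1)(j/2+L).\tag{8}
$$
Here $\eta_0=4+3L$ and $\eta_k$ decreases to zero.

Put $u^*=x^*_0$. If $u^*>0$, write $T_kx^*=u^*(1,\gamma^{(k)})$. The real vectors $\gamma^{(k)}$ follow the counter operations of the trace exactly. Since $x^{(k)}\ge0$, (8) gives
$$
\gamma^{(k)}_i\ge-\eta_k/u^*.\tag{9}
$$

*Proof of (ii).* With $L=L_0$, we have $u>3\eta_0$. By (8) for $k=0$, it follows that $u^*>2\eta_0$ and $|\gamma^{(0)}_i|<1/2$. Let $c^{(k)}$ be the integer vectors obtained by applying the trace to $c=0$. The operations preserve distances in each coordinate, so $|c^{(k)}_i-\gamma^{(k)}_i|<1/2$. By (9), $\gamma^{(k)}_i>-1/2$. Hence $c^{(k)}_i>-1$, and the trace is a proper computation.

For a given finite trace, (5) and (7) bound all announced vectors. They therefore bound the length of the run, which leaves finitely many runs.

*Proof of (iii).* By (8), $u^*=\lim 2^{-k}x^{(k)}_0\ge0$. Suppose that $u^*=0$. The matrices $U_t$ do not change coordinate 0, so
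$$
1\le x^{(k)}_0=-\sum_{m\ge1}2^{-m}e^{(k+m)}_0.
$$
Summing over $0\le k<n$ and using (7), we obtain
$$
n\le\sum_{m\ge1}2^{-m}E_{n+m}\le n/2+1+L,
$$
which is false for large $n$. Thus $u^*>0$.

For fixed $i$, the numbers $\gamma^{(k)}_i$ lie in $\pm\gamma^{(0)}_i+\mathbb Z$. The negative elements of this set are bounded away from zero. By (9), all vectors $\gamma^{(k)}$ are therefore nonnegative from some round on. After that round, a sign change can only be applied to a coordinate that is exactly zero. The integer parts $\lfloor\gamma^{(k)}\rfloor$ then follow the same operations and stay nonnegative. This proves (iii). ∎

Statement (iii) gives no control over the counter values at which the tail starts. We therefore need machines that recover from arbitrary values, and we use repeated restarts, as in the mortality reduction of [20]. A *tree* is a set of binary words closed under prefixes. A *branch* is an infinite binary sequence all of whose prefixes lie in the tree.

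**Lemma 6.** From a primitive recursive tree $\mathcal T$ one can construct a counter machine without payments that has the following properties. If $\mathcal T$ has a branch, the machine has an infinite proper computation. Conversely, for every infinite computation from any state and any counter values, some branch of $\mathcal T$ is computable from its sequence of moves.

*Proof.* One counter stores a binary word, with the empty word encoded by 0 and the appending of a bit $b$ by $n\mapsto2n+1+b$. The machine repeats the following phase. It clears all other counters, chooses a bit, appends it to the stored word, and tests membership in $\mathcal T$. It can begin another phase only if the test succeeds. Choosing the bits of a branch gives an infinite proper computation.

Primitive recursive functions are computed by loop programs [21]. The phase can thus be implemented so that each loop decrements, on every pass, a counter that its body does not change. By induction on the nesting depth, a phase cannot last forever, wherever it is entered and whatever the counters contain.

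An infinite computation therefore reaches the beginning of a phase with some stored word $\omega$. It then chooses infinitely many bits $b_1,b_2,\dots$, which can be read from its moves. All tests succeed, so $\omega b_1b_2\cdots$ is a branch. ∎

## V. Combinatorial Capacity

**Theorem 1.** Let the symbol weights be computable real numbers, and let $\alpha\in[0,\mathsf C_\Sigma]$.

(i) $\alpha$ is the capacity of an indexed constraint if and only if $\alpha=\limsup r_n$ for a computable sequence of rationals $r_n$.

(ii) $\alpha$ is the capacity of an indexed constraint closed under concatenation if and only if $\alpha=\sup r_n$ for such a sequence.

(iii) $\alpha$ is the capacity of an indexed shift constraint if and only if $\alpha=\inf r_n$ for such a sequence. The constraint can be chosen irreducible.

All statements remain true with "ET0L" or "decidable" in place of "indexed".

*Proof.* For a decidable constraint, the numbers $s_n$ of Lemma 1 are uniformly computable. Approximate them within $1/n$, from below for (ii) and from above for (iii). To preserve a supremum or infimum, list for every $n$ approximations of every precision. This proves necessity.

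It remains to construct ET0L constraints. The values $0$ and $\mathsf C_\Sigma$ are attained by $\mathtt0^*$ and $\Sigma^*$, so let $0<\alpha<\mathsf C_\Sigma$. Choose a seed set with $\ln|S|/w_S>\alpha$. The function
$$
\psi(r)=\frac{\ln|S|/r-w_S}{w_0},\qquad r>0,
$$
is computable, continuous and decreasing. The number $V=\psi(\alpha)$ is positive and satisfies $\Phi(V)=\alpha$. Fix rationals $0<\epsilon<\min(1,V)$ and $\Lambda\ge V+1$. We may assume that the $r_n$ are bounded below by a positive number. We may also assume that they are nondecreasing in (ii) and nonincreasing in (iii).

*Statement (iii).* The numbers $\psi(r_n)$ increase to $V$. Hence $V-\epsilon$ is the sum of a computable sequence of nonnegative dyadic rationals. Take a deterministic counter machine that computes and pays these numbers one after another. By Lemma 5(i) and (ii), the associated cost automaton has value $V$. Lemma 4 gives an ET0L shift constraint $\mathcal A$ of capacity $\alpha$.

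To obtain an irreducible constraint, put
$$
K=\Big\{v\,\mathtt0^{m|v|}: v\in\bigcup_\rho I_\rho\Big\}
$$
for a positive integer $m$. This is the language of a block program. Indeed, add a variable that follows the same recursion as $M$ in (4), but starts with a string of zeros as long as the words of $I_\varnothing$. Append $m$ copies of it to the output.

For large $m$,
$$
G_K(\alpha)\le\sum_{\ell\ge1}|\Sigma|^\ell e^{-\alpha w_0m\ell}<1.
$$
Moreover, $\mathcal A\subseteq\operatorname{Fact}K\subseteq\mathcal A\mathtt0^*$, so $\operatorname{Fact}K$ has capacity $\alpha$. By (1), the irreducible ET0L shift constraint $\operatorname{Fact}(K^*)$ also has capacity $\alpha$.

*Statement (i).* Compute dyadic rationals $d_n$ with
$$
2/n\le d_n-\max\{0,\psi(r_n)-\epsilon\}\le3/n.
$$
Then $\liminf d_n=V-\epsilon$. Take a counter machine that chooses $n\ge1$ by counting up, computes and pays $d_n$, and halts in a final state. For each $n$, it has one proper computation that reaches this state, and this computation has at least $n$ moves. Apply Lemma 5, and call a run *accepted* if it ends with a complete round in the final state.

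By Lemma 5, each accepted run of cost at most $\Lambda$ belongs to some $n$, and each $n$ has only finitely many such runs. They satisfy
$$
\operatorname{cost}\rho\ge d_n+\epsilon(1-2^{-n}),\qquad|\rho|\ge n.\tag{10}
$$
Conversely, each $n$ has an accepted run of cost at most $d_n+\epsilon$. The lower limit of the costs of accepted runs, as their length tends to infinity, is therefore $V$.

Let $K$ be the union of the sets $I_\rho$ from (4) over the accepted runs. It is ET0L by Lemma 2, and
$$
G_{I_\rho}(s)=\exp\!\Big(N_\rho\big[\ln|S|-s(w_S+w_0\operatorname{cost}\rho)\big]\Big).\tag{11}
$$
For $0<s<\alpha$, these numbers are unbounded. For $s>\alpha$, all but finitely many are at most $e^{-\kappa N_\rho}$ for some $\kappa>0$. Their sum then converges, because $N_\rho=D^{|\rho|+1}$ and the number of runs grows at most exponentially with their length. Thus $\mathsf C(K)=\alpha$.

*Statement (ii).* Use the same construction. Now $d_n\ge V-\epsilon+2/n$. By (10) and $\Lambda\ge V+1$, every accepted run costs at least $V+1/|\rho|$. Hence (11) gives
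$$
G_{I_\rho}(\alpha)\le\exp(-\alpha w_0N_\rho/|\rho|),
$$
and so $G_K(\alpha)<\infty$. Delete finitely many words from $K$ to obtain $K'$ with $G_{K'}(\alpha)<1$. By (1), the ET0L constraint $(K')^*$ has capacity at most $\alpha$. It contains $K'$, so its capacity equals $\alpha$. ∎

> **Example 2.** Let $V$ be the sum of $2^{-i}$ over all $i\ge1$ for which the $i$th Turing machine halts. For binary symbols of weight 1, some irreducible ET0L shift constraint has the non-computable capacity $\ln2/(1+V)$.

**Theorem 2.** Fix arbitrary positive symbol weights and $0<\delta<\mathsf C_\Sigma$. There is an algorithm that converts a Turing machine into an ET0L system for a shift constraint. Its capacity is zero if the machine halts, and greater than $\mathsf C_\Sigma-\delta$ otherwise.

*Proof.* Fix $S$ and a rational $0<\epsilon\le1$ with $\Phi(\epsilon)>\mathsf C_\Sigma-\delta$. Let $\mathcal T$ consist of the binary words $\omega$ such that the Turing machine has not halted within $|\omega|$ steps. Apply Lemma 6, and then Lemma 5 with $\Lambda=1$.

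If the Turing machine does not halt, the cost automaton has value $\epsilon$ by Lemma 5(i). If it halts, $\mathcal T$ has no branch, so the counter machine has no infinite computation from any counter values. The value is then infinite by Lemma 5(iii). Lemma 4 completes the proof. ∎

In particular, exponential growth of an ET0L language is undecidable, in contrast to the context-free case [9]. No algorithm approximates the capacity with a fixed additive error below $\mathsf C_\Sigma/2$, which is the error of the constant answer $\mathsf C_\Sigma/2$.

## VI. Maxentropic Input Processes

One might still hope to encode at a good rate without knowing the capacity. We follow the definitions of [1].

**Definition 5.** An *input source* of $\mathcal A$ is a sequence of random words $X_l\in\mathcal A$ with pairwise disjoint supports. Its entropy rate is
$$
\bar H=\limsup_{l\to\infty}\frac{H(X_l)}{\operatorname E[w(X_l)]}.
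$$
An *input process* is a sequence of random nonempty words $Y_l$ from a set $\mathcal Y$ such that the concatenations $X_l=Y_1\cdots Y_l$ form an input source. Its entropy rate is that of this source. A source or process is *computable* if an algorithm with access to fair coin tosses generates it with probability one.

We thus measure the entropy of what is written on the tape. In [1], this is identified with $H(Y_1,\dots,Y_l)$, and the two agree whenever $X_l$ determines its pieces. All supports below are finite.

For a random word $X$ with values in $K$, the information inequality gives
$$
H(X)\le s\operatorname E[w(X)]+\ln G_K(s).\tag{12}
$$
Disjoint supports force $\operatorname E[w(X_l)]\to\infty$, so (12) yields the bound $\bar H\le\mathsf C(\mathcal A)$ of [1].

Let $\varphi_1,\varphi_2,\dots$ be a standard enumeration of the partial computable functions. Let $\mathcal T_0$ consist of the binary words $\omega$ such that $\omega_i\ne\varphi_i(i)$ whenever $i\le|\omega|$ and the computation of $\varphi_i(i)$ halts within $|\omega|$ steps. This is a primitive recursive tree. Its branches are the binary sequences with $\omega_i\ne\varphi_i(i)$ whenever the latter is defined, so branches exist. We need the following result of Jockusch and Soare [22], and we include the standard proof.

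**Lemma 7.** With probability one, no branch of $\mathcal T_0$ is computable from a sequence of fair coin tosses.

*Proof.* Otherwise, since there are countably many algorithms, one of them produces a branch with positive probability. By the Lebesgue density theorem, we can fix finitely many tosses so that it succeeds with conditional probability greater than $2/3$.

Given $i$, search for a bit that this algorithm outputs in position $i$ with conditional probability greater than $1/3$. The search terminates, and the bit found occurs in position $i$ of some branch. We obtain a total computable function that differs from every $\varphi_i$ at $i$, which is impossible. ∎

**Theorem 3.** For arbitrary positive symbol weights and $0<\delta<\mathsf C_\Sigma$, there is an ET0L shift constraint $\mathcal A$ with $\mathsf C(\mathcal A)>\mathsf C_\Sigma-\delta$ such that the following holds.

(i) Some computable input source has entropy rate $\mathsf C(\mathcal A)$.

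(ii) Some input process with $\mathcal Y=\Sigma$ has entropy rate $\mathsf C(\mathcal A)$.

(iii) Every computable input process with finite $\mathcal Y$ has entropy rate zero.

*Proof.* Choose a seed set whose words end in $\mathtt0$, and a rational $0<\epsilon\le1$, such that $\Phi(\epsilon)>\mathsf C_\Sigma-\delta$. Apply Lemma 6 to $\mathcal T_0$, and then Lemma 5 with $\Lambda=1$. Add loops of cost 1 at vertices without outgoing edges. The resulting automaton has an infinite run of cost $\epsilon$. By Lemmas 5(iii) and 6, every infinite run of finite cost computes a branch of $\mathcal T_0$.

*Construction.* We modify the patterns so that they reveal the run. Number the edges $0,\dots,g-1$, where $g\ge2$. Choose $m$ such that $g^m$ is at least the length of the seed words, and define
$$
h(\varnothing)=g^m,\qquad h(\rho a)=g\,h(\rho)+a.
$$
The run $\rho$ can be read from the base-$g$ expansion of $h(\rho)$.

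In (4), insert $\mathtt1^{h(\rho a)}\mathtt0$ directly after the first copy of $M$. This is again a block program, since a variable $W$ holding $\mathtt1^{h(\rho)}$ is updated by $W\leftarrow W^g\mathtt1^a$. The patterns still have the form (2). Let $\mathcal A$ be the ET0L shift constraint (3). We have
$$
R(\rho)=\frac{\ln|S|}{w_S+w_0\operatorname{cost}\rho+\theta(\rho)},\qquad 
0\le\theta(\rho)\le\sum_{n\ge1}\frac{2g^{m+n}w(\mathtt1)+w_0}{D^{n+1}}.\tag{13}
$$
For a sufficiently large common denominator $D$, Lemma 3(iii) gives $\mathsf C(\mathcal A)>\mathsf C_\Sigma-\delta$.

*Proof of (i).* Since $\mathcal A$ is decidable, we can list its nonempty composition classes of positive length, in order of length. Let $X_l$ be uniform on the $l$th class. This source is computable, and it attains capacity by Lemma 1.

*Proof of (ii).* Take an infinite run that maximizes $R$. Each of its patterns is a prefix of the next, so they converge to an infinite pattern. Replace the symbols $\diamond$ by independent uniform seed words, and write the result one symbol at a time. At the end of $M_\rho$, the entropy per weight is $R(\rho)\ge\mathsf C(\mathcal A)$.

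*Proof of (iii).* Let $\xi$ be an infinite sequence all of whose prefixes lie in $\mathcal A$. Call a substring $\mathtt0\mathtt1^h\mathtt0$ with $h\ge g^m$ a *label*. Seed words end in $\mathtt0$ and have length at most $g^m$. Hence every label in an instance of $M_\rho$ has $h=h(\rho')$ for a nonempty prefix $\rho'$ of $\rho$. We say that it names $\rho'$. Any two labels of $\xi$ lie in a common prefix of $\xi$, so one of the runs that they name extends the other. There are three cases.

1. *All labels name runs shorter than some $n\ge1$.* Then $\xi$ contains no word of any $I_\rho$ with $|\rho|=n$. By Lemma 3(i), all its prefixes lie in
$$
\mathcal D_n=\bigcup_{|\rho|=n}\operatorname{Fact}(I_\rho\mathtt1^*\mathtt0^*I_\rho),
$$
which has capacity zero.
2. *The labels determine an infinite run of infinite cost.* If a label names $\rho$, all prefixes of $\xi$ lie in $\mathcal B_\rho$ by Lemma 3(i). By (13) and Lemma 3(ii), these constraints have arbitrarily small capacity.
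3. *The labels determine an infinite run of finite cost.* This run is computable from $\xi$, so $\xi$ computes a branch of $\mathcal T_0$.

Now let $\xi=Y_1Y_2\cdots$ be produced by a computable input process with finite $\mathcal Y$. By Lemma 7, case 3 has probability zero.

Fix $\eta>0$. Almost surely, all prefixes of $\xi$ lie in one of the countably many constraints $\mathcal D_n$ and $\mathcal B_\rho$ that have capacity at most $\eta$. Some finite union $\mathcal B$ of these constraints therefore contains all prefixes of $\xi$ with probability at least $1-\eta$. It satisfies $\mathsf C(\mathcal B)\le\eta$.

Let $w^-$ and $w^+$ be the smallest and largest weights in $\mathcal Y$. Condition on whether all prefixes lie in $\mathcal B$, which lowers the entropy by at most $\ln2$. On this event, apply (12) with $K=\mathcal B$ and $s=2\eta$. On its complement, apply (12) with $K=\Sigma^*$ and $s=\mathsf C_\Sigma+1$. We obtain
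$$
H(X_l)\le\big(2\eta+\eta(\mathsf C_\Sigma+1)\big)\,l\,w^++O(1).
$$
Since $\operatorname E[w(X_l)]\ge lw^-$, the entropy rate is at most $\eta(\mathsf C_\Sigma+3)w^+/w^-$. Letting $\eta\to0$ proves (iii). ∎

## VII. Conclusions

For computable weights, we determined the capacities of indexed constraints, of those closed under concatenation, and of those that describe irreducible shifts. In each case, ET0L constraints already realize every capacity of a decidable constraint of the same kind. The abscissa of convergence of [1] thus cannot be calculated from an indexed grammar in general, and it admits no nontrivial approximation.

The distinction in [1] between sources and processes also has an operational consequence. For the constraint of Theorem 3, an algorithm that may rewind the tape attains capacity, while an algorithm that appends strings of bounded length attains no positive rate. The constraints of Theorems 2 and 3 are not claimed to be irreducible. Theorem 1 treats one weight function at a time, and we leave open which functions of the weights occur as capacities.
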